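# What the Alignment Game Remembers: A Sharp Threshold for Forgetting in Two-Curator Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Alignment Game, a generative model is repeatedly retrained on samples that pass through two Bradley–Terry curators, the Owner and the Public. We ask whether a late generation still reveals which data the loop started from, or which curator moved first. For concave rewards and all finite pool sizes $K,M$, we prove that every fully supported start concentrates on the maximizers of $(1-1/K)r_O+(1-1/M)r_P$. In the smooth case this is a single point, so the limit reveals nothing. The loop nevertheless conserves a real-valued function of its initial distribution, and an explicit *conflict index* $\chi$ decides whether this number remains observable. If $\chi<1$, any two runs merge in total variation. If $\chi>1$, two generic runs become asymptotically singular, and one sample tells them apart. For symmetric quadratic rewards, the transition occurs when the reward gap between the curators' optima is twice the pool size.

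## 1 Introduction

Retraining a model on its own curated outputs optimizes the curator's reward (Ferbach et al., 2024; Zhao et al., 2025). The *Alignment Game* (Anonymous, n.d.; see also Falahati et al., 2025) places two curators in sequence and calls the loop *stable* when its limit does not depend on the initial distribution. However, only finite generations can be sampled, and two runs can approach the same point while producing essentially disjoint sets of outputs. We therefore ask: **does a stable loop actually forget its past?**

Our first contribution locates the limit. When compromise outputs exist, the loop maximizes a weighted sum of the rewards, with weights determined by the pool sizes. Our second and main contribution determines what survives on the way to this limit. We construct a conserved quantity $\Lambda$, show that runs with the same value of $\Lambda$ always merge, and find the exact threshold above which all other pairs of runs separate. Our third contribution measures the value of an extra move and of the first move.

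For this game, the papers that introduce it state that disagreement ends on the Owner's optima, a formula that Sarker et al. (2026) adopt as a hypothesis. Theorem 1 corrects this conclusion. Arieli and Babichenko (2016) study random game trees whose backward induction is the noiseless loop with $K=M=2$. They prove concentration on a Pareto-efficient point, which can depend on the initial law and the order of moves. Falahati et al. (2026) obtain a Nash bargaining interpretation when curators are mixed at random and pools are large. Wei et al. (2026) find dependence on the start through multiple equilibria when preferences evolve. The memory found here occurs with fixed preferences and a unique, globally attracting limit.

Two of our ideas have precedents in replicator dynamics with pairwise payoffs (Cressman and Hofbauer, 2005; Cressman et al., 2006). One is eliminating strategies from the ends of an interval. The other is following Gaussian solutions for quadratic payoffs, which suggests our exponent. Bradley–Terry curation does not preserve Gaussians, and we treat arbitrary smooth initial densities. A transition at eigenvalue $1/2$ is familiar from urn models (Freedman, 1965), and merging in total variation follows Blackwell and Dubins (1962).

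## 2 Mathematical Framework

The output space $\mathcal X$ is compact metric. The rewards $r_O,r_P$ are continuous, with sets of maximizers $A_O,A_P$. The pool sizes $K,M\ge2$ are arbitrary integers.

**Definition 1 (Curation Maps; Ferbach et al., 2024).** For a probability measure $p$, let
$$H^p_{K,r}(x)=\mathbb E_{Y_1,\dots,Y_{K-1}\sim p}\left[\frac{Ke^{r(x)}}{e^{r(x)}+\sum_je^{r(Y_j)}}\right],$$
with independent $Y_j$. Set $T_Op=H^p_{K,r_O}\,p$ and $T_Pp=H^p_{M,r_P}\,p$. Both are probability measures.

**Definition 2 (Weighted Welfare).** Let $\alpha=1-1/K$, $\beta=1-1/M$, and
$$U=\alpha r_O+\beta r_P,\qquad A_U=\arg\max U.$$

**Assumption 1 (Compromise).** For all $x,y\in\mathcal X$ and $\theta\in[0,1]$, some $z\in\mathcal X$ satisfies $r_i(z)\ge(1-\theta)r_i(x)+\theta r_i(y)$ for both $i\in\{O,P\}$.

This is concavity in the sense of Fan (1953). It holds for concave rewards on a convex set, and hence under the next assumption.

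**Assumption 2 (Smooth Disagreement).** The set $\mathcal X\subset\mathbb R^n$ is compact and convex with nonempty interior. Both rewards are concave on $\mathcal X$ and $C^3$ near it. The Hessian $\nabla^2U$ is negative definite on $\mathcal X$, the maximizer $x^*$ of $U$ is interior, and $A_O\cap A_P=\emptyset$.

**Definition 3 (Conflict Index).** Under Assumption 2, put
$$g=\alpha\nabla r_O(x^*)=-\beta\nabla r_P(x^*),\qquad G=-\nabla^2U(x^*),\qquad \tau=\frac1{K-1}+\frac1{M-1}.$$
The *conflict index* and the *memory exponent* are
$$\chi=\tau\,g^\top G^{-1}g,\qquad \lambda=\frac{\chi}{1+\chi}.$$

We have $g\ne0$, since otherwise $x^*$ would maximize both rewards. Thus $0<\lambda<1$. We also write
$$J=G+\tau gg^\top,\qquad v=\sqrt{\tau/\lambda}\;J^{-1}g.$$
Since $J^{-1}g=G^{-1}g/(1+\chi)$, these satisfy $v^\top Jv=1$ and $g\cdot v=\sqrt{\lambda/\tau}$.

**Definition 4 (Smooth Distributions).** A distribution is *smooth* if it has the form $\mu_u(dx)\propto e^{u(x)}dx$ with $u\in C^2(\mathcal X)$. We identify these distributions with the Banach space $\mathcal E=C^2(\mathcal X)/\mathbb R$ of log-densities modulo constants.

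## 3 Problem Definition

We study the exact retraining recursion of Anonymous (n.d., Eq. 11):
$$\tilde p_t=T_Op_t,\qquad p_{t+1}=T_P\tilde p_t.\tag{1}$$
Consider two runs with the same curators and initial distributions $p_0,p_0'$. Their distance at generation $t$ is
$$d_t=\|p_t-p'_t\|_{\rm TV}=\sup_B|p_t(B)-p'_t(B)|.$$
Suppose an auditor receives one sample from a run chosen by a fair coin. The best test identifies the run with probability $(1+d_t)/2$. We say that the runs *merge* if $d_t\to0$.

**Remark 1.** With infinite pools the weights are proportional to $e^r$, so $p_t\propto p_0e^{t(r_O+r_P)}$. The two stages commute, and $\log(p_t/p_t')$ never changes except by constants. Any amplification of initial differences is therefore an effect of finite pools.

## 4 Theoretical Analysis

**Theorem 1 (Compromise: Pool Sizes as Bargaining Weights).** *Suppose Assumption 1 holds and $p_0$ has full support. Then, for either order of the curators:*

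*(i) **Exponential decay.** For every closed set $B$ disjoint from $A_U$, there are $C,c>0$ with $p_t(B)\le Ce^{-ct}$.*

*(ii) **Stability.** If $A_U=\{x^*\}$, then $p_t\Rightarrow\delta_{x^*}$.*

A running example is
$$\mathcal X=[-1,1],\qquad r_O(x)=-\tfrac D4(x-1)^2,\qquad r_P(x)=-\tfrac D4(x+1)^2,\tag{2}$$
where $D>0$ is the reward each curator loses at the other's optimum. The limit is $x^*=(\alpha-\beta)/(\alpha+\beta)$, which is never the Owner's optimum. So the owner-dominance conclusion of Anonymous (n.d., Theorem 3) fails here for every $K,M$. Its proof assumes a reward gap and, in Lemma 9, treats $M/(1+(M-1)e^{-\Delta})$ as less than one, although it exceeds one. We use none of that paper's theorems.

Assumption 1 cannot be dropped. On $\mathcal X=\{0,1\}$ with $r_O(x)=Dx=-r_P(x)$, the growth factor of a vanishingly rare output is at most $2\max(K,M)e^{-D}$. For large $D$, both point masses attract.

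**The approach to the limit.** Under Assumption 2, the limit carries no information about $p_0$. The leading correction to it does.

**Theorem 2 (Smooth Disagreement: A Conserved Quantity).** *Under Assumption 2, there is a function $\Lambda:\mathcal E\to\mathbb R$ with the following properties.*

*(i) **Conservation.** Every smooth run satisfies $\Lambda(p_t)=\Lambda(p_0)$ for all $t$.*

*(ii) **Gaussian profile.** The mean $m_t$ of $p_t$ satisfies*
$$m_t=x^*+\Lambda(p_0)\,t^{\lambda-1}v+o(t^{\lambda-1}),\qquad \big\|p_t-\mathcal N\big(m_t,(tJ)^{-1}\big)\big\|_{\rm TV}\to0.$$

*(iii) **Nondegeneracy.** The function $\Lambda$ is $C^1$ and its derivative vanishes nowhere. In particular, each level set is closed and nowhere dense.*

The initial data thus displace the model by order $t^{\lambda-1}$, while its width is of order $t^{-1/2}$. These scales meet at $\chi=1$, which gives our main result.

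**Theorem 3 (Memory Threshold).** *Suppose Assumption 2 holds. Let $p_0,p_0'$ be smooth and put $\Delta=\Lambda(p_0)-\Lambda(p_0')$. If $\Delta=0$, then $d_t=O(t^{-1/2})$. If $\Delta\ne0$, then:*

*(i) **Forgetting.** For $\chi<1$, we have $d_t\sim|\Delta|\,t^{\lambda-1/2}/\sqrt{2\pi}\to0$.*

*(ii) **Partial memory.** For $\chi=1$, we have $d_t\to2\Phi(|\Delta|/2)-1\in(0,1)$, where $\Phi$ is the standard normal distribution function.*

*(iii) **Perfect memory.** For $\chi>1$, we have $d_t\to1$.*

By Theorem 2(iii), for each $p_0$ the condition $\Delta\ne0$ holds on an open dense set of $p_0'$. Hence **all smooth runs merge if and only if $\chi<1$**. For $\chi\ge1$, two runs merge exactly when their values of $\Lambda$ agree. In this sense the loop remembers exactly one real number about its initial data, in every dimension.

In example (2) with $K=M$, we have $g=\alpha D/2$ and $G=\alpha D$, so
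$$\chi=\frac{D}{2K}.$$
The loop forgets precisely when $D<2K$.

**The value of a move.** The same quantity records changes to the schedule of curation.

**Theorem 4 (Order of Moves: A Power-Law Advantage).** *Suppose Assumption 2 holds and $p_0$ is smooth.*

*(i) **One extra move.** Let $(p'_t)_{t\ge N}$ follow (1) from $p'_N=T_Op_N$. As $N\to\infty$,*
$$\Delta_N:=\Lambda(p'_N)-\Lambda(p_0)\sim\sqrt{\lambda/\tau}\;N^{-\lambda}.$$
*For each sufficiently large fixed $N$, conclusions (i)–(iii) of Theorem 3 hold for $(p_t,p_t')$ with $\Delta_N$ in place of $\Delta$.*

*(ii) **The first move.** Suppose $n=1$, $r_O$ is nondecreasing and $r_P$ is nonincreasing. Let $q_t=(T_OT_P)^tp_0$ be the run in which the Public moves first. Then $\Delta:=\Lambda(p_0)-\Lambda(T_Pp_0)$ is strictly positive, and*
$$\mathbb E_{p_t}r_O-\mathbb E_{q_t}r_O\sim\alpha^{-1}\sqrt{\lambda/\tau}\;\Delta\,t^{-1/(1+\chi)}.$$
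*Conclusions (i)–(iii) of Theorem 3 hold for $(p_t,q_t)$.*

In the setting of (ii), the reward gained by moving first tends to zero, but its sum over generations diverges like $t^\lambda$. When $\chi>1$, one sample from a late generation identifies the first mover with vanishing error.

## 5 Conclusion

With concave rewards, the Alignment Game selects a compromise determined by the rewards and pool sizes. Reaching this compromise does not imply forgetting the past. Disagreement between finite-pool curators amplifies one feature of the initial data, which remains visible exactly when $\chi\ge1$. These results concern exact retraining without sampling error. We leave open whether Theorem 1 extends to three or more curators, and whether moving first can hurt in higher dimensions.

## References

Anonymous. The alignment game: The inevitable conflict of values for shaping the future of generative models. Manuscript, n.d.

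I. Arieli and Y. Babichenko. Random extensive form games. *Journal of Economic Theory*, 166, 2016. arXiv:1509.02337.

Z. Benzaid and D. A. Lutz. Asymptotic representation of solutions of perturbed systems of linear difference equations. *Studies in Applied Mathematics*, 77, 1987.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33, 1962.

R. Cressman and J. Hofbauer. Measure dynamics on a one-dimensional continuous trait space: Theoretical foundations for adaptive dynamics. *Theoretical Population Biology*, 67, 2005.

R. Cressman, J. Hofbauer, and F. Riedel. Stability of the replicator equation for a single species with a multi-dimensional continuous trait space. *Journal of Theoretical Biology*, 239, 2006.

A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. The alignment game: A theory of long-horizon alignment through recursive curation. arXiv:2511.12804, 2025.

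A. Falahati, M. Mohammadi Amiri, K. Larson, and L. Golab. Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. arXiv:2605.07724, 2026.

K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 39, 1953.

D. Ferbach, Q. Bertrand, A. J. Bose, and G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. arXiv:2407.09499, 2024.

D. A. Freedman. Bernard Friedman's urn. *Annals of Mathematical Statistics*, 36, 1965.

A. Sarker, S. Zilberstein, M. Choudhury, M. Nakamura, and S. Mahmud. The impossibility of universal alignment: What must be sacrificed? arXiv:2612.04420, 2026.

X. Wei, T. Xie, D. Zhu, and X. Zhang. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.

H. Zhao, J. Fu, and T. Pham. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

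## A Proofs

### A.1 Compromise

We show that every output with zero exponential growth rate maximizes $U$. Write $\log H^p_{K,r}=h^p\circ r$, where
$$h^p(z)=\log\mathbb E[K\sigma],\qquad \sigma=\frac{e^z}{e^z+\sum_{j=1}^{K-1}e^{r(Y_j)}}.$$

**Lemma 1 (Slopes of the Weights).** *There is $c_0>0$ such that $c_0\le(h^p)'\le1$ and $|(h^p)''|\le2$ on $[\min r,\max r]$, for every $p$. Moreover, for $z$ in this interval and any probability measures $\mu_t$:*

*(a) If $\mu_t(r\le z-\varepsilon)\to0$ for all $\varepsilon>0$, then $\liminf_t(h^{\mu_t})'(z)\ge1-1/K$.*

*(b) If $\mu_t(r\ge z+\varepsilon)\to0$ for all $\varepsilon>0$, then $\limsup_t(h^{\mu_t})'(z)\le1-1/K$.*

*Proof.* Differentiation gives
$$h'=\frac{\mathbb E[\sigma(1-\sigma)]}{\mathbb E\sigma},\qquad h''=\frac{\mathbb E[\sigma(1-\sigma)(1-2\sigma)]}{\mathbb E\sigma}-(h')^2.$$
The bounds follow because $\sigma$ lies in a fixed compact subinterval of $(0,1)$. In (a), with probability tending to one, all competitors have reward above $z-\varepsilon$. On this event $1-\sigma\ge(K-1)/(e^\varepsilon+K-1)$. Let $t\to\infty$ and then $\varepsilon\to0$. Part (b) is symmetric. ∎

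Let $h_{O,s},h_{P,s}$ be these functions for the two stages of round $s$. Then $p_t=e^{\Psi_t}p_0$, where
$$\Psi_t=\sum_{s<t}(h_{O,s}\circ r_O+h_{P,s}\circ r_P).$$
Define $\gamma(x)=\limsup_t\Psi_t(x)/t$ and $\mathcal S=\{\gamma=0\}$.

**Lemma 2 (Surviving Outputs).** *We have $\gamma\le0$. The set $\mathcal S$ is nonempty and compact, and its points are Pareto optimal. For closed $B$ disjoint from $\mathcal S$, both $p_t(B)$ and $\tilde p_t(B)$ decay exponentially.*

*Proof.* By Lemma 1, the functions $\Psi_t/t$ are uniformly bounded and equicontinuous. Hence $\gamma$ is continuous, and $\limsup_t\max_B\Psi_t/t=\max_B\gamma$ for nonempty closed $B$.

If $\gamma(x)>0$, there are $c>0$ and a ball around $x$ on which $\Psi_t\ge ct$ for infinitely many $t$. This ball has positive $p_0$-mass, contradicting $p_t(\mathcal X)=1$. So $\gamma\le0$.

If $B$ avoids $\mathcal S$, then $\max_B\gamma<0$. This gives exponential decay for $p_t$, and also for $\tilde p_t\le Kp_t$. If $\mathcal S$ were empty, we could take $B=\mathcal X$, which is impossible.

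Finally, if $y$ Pareto dominates $x$, the bound $h'\ge c_0$ gives $\gamma(y)>\gamma(x)$. Thus $x\notin\mathcal S$. ∎

*Proof of Theorem 1.* It suffices to show $\mathcal S\subset A_U$. Fix $x\in\mathcal S$ and $y\in A_U$. At least one curator weakly prefers $y$ to $x$. The argument is symmetric in the curators, so suppose $r_O(y)\ge r_O(x)$.

Let $x_-$ minimize $r_O$ on $\mathcal S$. By Pareto optimality it also maximizes $r_P$ on $\mathcal S$. Lemmas 1 and 2 therefore give
$$\liminf_s h'_{O,s}(r_O(x_-))\ge\alpha,\qquad \limsup_s h'_{P,s}(r_P(x_-))\le\beta.\tag{3}$$

Put $a_i=r_i(y)-r_i(x_-)$. Then $a_O\ge0$, and Pareto optimality forces $a_P\le0$. Let $z_\theta$ be a compromise between $x_-$ and $y$ with weight $\theta$ on $y$. Monotonicity and Taylor's theorem give
$$h_{i,s}(r_i(z_\theta))-h_{i,s}(r_i(x_-))\ge\theta a_i\,h'_{i,s}(r_i(x_-))-\theta^2a_i^2.$$
Sum over $i$, average over $s$, and use (3) and $\gamma(x_-)=0$. This yields
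$$0\ge\gamma(z_\theta)\ge\theta\big(U(y)-U(x_-)\big)-\theta^2(a_O^2+a_P^2).$$
Dividing by $\theta$ and letting $\theta\downarrow0$ shows that $x_-\in A_U$.

Now choose $\theta\in[0,1]$ with $r_O(x)=(1-\theta)r_O(x_-)+\theta r_O(y)$. Since $r_O(z_\theta)\ge r_O(x)$ and $x$ is Pareto optimal,
$$r_P(x)\ge r_P(z_\theta)\ge(1-\theta)r_P(x_-)+\theta r_P(y).$$
Thus $U(x)\ge\max U$. This proves (i), and (ii) follows. Exchanging the curators leaves $U$ unchanged. ∎

### A.2 The Conserved Quantity

From now on Assumption 2 holds. We subtract the linear growth of the log-density and show that the remainder evolves by a rank-one perturbation of the identity, with summable error in the derivative.

Adding constants to the rewards changes nothing, so let $r_O(x^*)=r_P(x^*)=0$. Define
$$\phi_K(z)=\log\frac{Ke^z}{e^z+K-1},\qquad \ell=\phi_K\circ r_O+\phi_M\circ r_P.$$
The function $\phi_K$ is concave with positive derivative. It satisfies $\phi_K'(0)=\alpha$ and $\phi_K''(0)=-\alpha^2/(K-1)$. Consequently, for some $\kappa>0$,
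$$\nabla\ell(x^*)=0,\qquad\nabla^2\ell(x^*)=-J,\qquad\nabla^2\ell\preceq-2\kappa I\ \text{ on }\mathcal X.$$

Next define
$$\psi=\frac1{\sqrt{\tau\lambda}}\left(\frac M{e^{r_P}+M-1}-\frac K{e^{r_O}+K-1}\right),\qquad \pi f=v\cdot\nabla f(x^*),\qquad\Pi f=(\pi f)\psi.$$
Differentiation gives $\nabla\psi(x^*)=\sqrt{\tau/\lambda}\,g=Jv$. Hence $\pi\psi=1$ and $\Pi$ is a projection. On $\mathcal E$ we use the norm
$$\|f\|=|\pi f|+\sup|\nabla(f-\Pi f)|+\sup|\nabla^2(f-\Pi f)|.$$
It is equivalent to the usual quotient norm, and $\|\psi\|=\|\Pi\|=1$. Constants denoted by $C$ in Lemmas 3 and 4 depend only on $\mathcal X$, the rewards and the pool sizes.

**Lemma 3 (Uniform Laplace Estimates).** *There is $\varepsilon_0>0$ with the following property. Let $t\ge1$ and $\|w\|\le\varepsilon_0t$, and put $\delta=\|w\|/t+t^{-1/2}$. Let $X\sim\mu=\mu_{t\ell+w}$, with mode $\bar x$. Then:*

*(a) $|\bar x-x^*-J^{-1}\nabla w(x^*)/t|\le C\|w\|^2/t^2$.*

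*(b) $\|\mu-\mathcal N(\bar x,(tJ)^{-1})\|_{\rm TV}\le C\delta$, $\ |\mathbb EX-\bar x|\le C\delta t^{-1/2}$, and $\mathbb E|X-\bar x|^2\le C/t$.*

*(c) For $f,k\in\mathcal E$,*
$$\big|t\operatorname{Cov}_\mu(f,k)-\nabla f(x^*)^\top J^{-1}\nabla k(x^*)\big|\le C\delta\|f\|\|k\|.$$

*Proof.* For small $\varepsilon_0$, the function $V=\ell+w/t$ has Hessian at most $-\kappa I$. Since $|\nabla V(x^*)|\le C\|w\|/t$, we get $|\bar x-x^*|\le C\|w\|/t$. After reducing $\varepsilon_0$, a ball of fixed radius around $\bar x$ lies in $\mathcal X$. Expanding $\nabla V(\bar x)=0$ about $x^*$ proves (a).

The variable $Z=\sqrt t(X-\bar x)$ has density proportional to
$$\exp\{tV(\bar x+z/\sqrt t)-tV(\bar x)\}$$
on a set containing a centered ball of radius $c\sqrt t$. Since $\nabla^2V(x)=-J+O(|x-\bar x|+\|w\|/t)$, the exponent differs from $-z^\top Jz/2$ by at most $C\delta(|z|^2+|z|^3)$. Both exponents lie between $-C|z|^2$ and $-\kappa|z|^2/2$, so the normalizing constants are bounded above and below.

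Use $|e^a-e^b|\le|a-b|e^{\max(a,b)}$ on this set, and a Gaussian tail bound off it. The densities $\varrho$ of $Z$ and $\varrho_J$ of $\mathcal N(0,J^{-1})$ then satisfy
$$\int(1+|z|^4)\,|\varrho-\varrho_J|\,dz\le C\delta.$$
This proves (b). It also proves (c), because
$$\sqrt t\,\big(f(X)-f(\bar x)\big)=\nabla f(x^*)\cdot Z+O\big(\delta\|f\|(|Z|+|Z|^2)\big),$$
and likewise for $k$. ∎

On log-densities the Owner acts by $F_O(u)=u+\log H^{\mu_u}_{K,r_O}$. Define $F_P$ likewise and put $F=F_P\circ F_O$. For the Owner's stage, write
$$\Gamma_\mu(x,y)=\mathbb E_{Y_j\sim\mu}\Big[\Big(e^{r_O(x)}+e^{r_O(y)}+\sum_{j=1}^{K-2}e^{r_O(Y_j)}\Big)^{-1}\Big],$$
$$b_\mu(x)=\int\Gamma_\mu(x,y)\,\mu(dy),\qquad k_\mu(x,y)=\frac{\Gamma_\mu(x,y)}{b_\mu(x)}.$$
Let $Q_\mu f(x)=\int k_\mu(x,y)f(y)\,\mu(dy)$, which is a Markov operator.

**Lemma 4 (One Curation Stage).** *The following statements, and their analogues for the Public, hold with $\mu=\mu_u$.*

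*(a) $\|F_O(u)-u-\phi_K\circ r_O\|\le C\big(|\mathbb E_\mu X-x^*|+\mathbb E_\mu|X-x^*|^2\big)$.*

*(b) The map $F_O$ is $C^1$ on $\mathcal E$, and*
$$DF_O(u)f(x)=f(x)+(K-1)\operatorname{Cov}_\mu\big(k_\mu(x,\cdot),f\big).$$
*Equivalently, $DF_O(u)=I+(K-1)Q_\mu$ modulo constants.*

*(c) The operator $DF_O(u)$ is surjective.*

*Proof.* We have $H^\mu_{K,r_O}=Ke^{r_O}b_\mu$, with $b_\mu$ uniformly bounded below. It is the expectation of $(e^{r_O(x)}+\sum_{j=1}^{K-1}e^{r_O(Y_j)})^{-1}$, which has bounded mixed derivatives up to order three in each variable. Taylor expand this integrand and its first two $x$-derivatives about $Y_1=\dots=Y_{K-1}=x^*$. This proves (a).

The map $u\mapsto\mu_u$ is smooth in total variation, with derivative $f\mapsto(f-\mathbb E_\mu f)\mu$. Also, $b_\mu$ is a bounded symmetric $(K-1)$-linear map into $C^3(\mathcal X)$, evaluated at $(\mu,\dots,\mu)$. The chain rule gives (b).

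For (c), put $L(\xi)=\mathbb E_\mu\exp(-\xi e^{r_O(Y)})$. Then
$$\Gamma_\mu(x,y)=\int_0^\infty e^{-\xi e^{r_O(x)}}e^{-\xi e^{r_O(y)}}L(\xi)^{K-2}\,d\xi,\tag{4}$$
so $\Gamma_\mu$ is a positive semidefinite kernel. Suppose $f+(K-1)Q_\mu f=0$ in $C^2(\mathcal X)$. Multiplying by $b_\mu f$ and integrating gives $\int b_\mu f^2d\mu\le0$, so $f=0$.

The operator $Q_\mu$ maps bounded subsets of $C^2$ to bounded subsets of $C^3$, and is therefore compact on $C^2$. By the Fredholm alternative, $I+(K-1)Q_\mu$ is onto $C^2(\mathcal X)$, and hence onto $\mathcal E$. ∎

Write the log-density of generation $t$ as $t\ell+w_t$. Then (1) becomes
$$w_{t+1}=W_t(w_t),\qquad W_t(w)=F(t\ell+w)-(t+1)\ell.\tag{5}$$
We call any solution of (5), started at any time, a *trajectory*.

**Proposition 5 (Rank-One Linearization).** *There are $\varepsilon_1,t_0,C_1>0$ such that, for $t\ge t_0$ and $\|w\|\le\varepsilon_1t$,*
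$$\|W_t(0)\|\le\frac{C_1}t,\qquad\Big\|DW_t(w)-I-\frac\lambda t\Pi\Big\|\le\frac{C_1}t\Big(\frac{\|w\|}t+t^{-1/2}\Big).$$

*Proof.* By Lemma 4(a), the Public acts on $t\ell+\tilde w$ with $\|\tilde w\|\le\|w\|+C$. For $\varepsilon_1=\varepsilon_0/2$ and large $t$, Lemma 3 thus applies at both stages with comparable $\delta$.

When $w=0$, it gives $|\mathbb EX-x^*|+\mathbb E|X-x^*|^2=O(1/t)$ at both stages. Lemma 4(a) then yields the first bound.

In general $\mathbb E|X-x^*|\le C\delta$. Hence $k_\mu$ is within $C\delta$ of
$$k_*(x,y)=\frac{e^{r_O(x)}+K-1}{e^{r_O(x)}+e^{r_O(y)}+K-2},$$
together with all derivatives of order at most two in each variable. Moreover,
$$(K-1)\nabla_yk_*(x,x^*)=-\frac K{e^{r_O(x)}+K-1}\,g.$$
Apply Lemma 3(c) to the covariance in Lemma 4(b) and to its first two $x$-derivatives. Treating the Public in the same way, we obtain in $\mathcal E$
$$DF_Of=f-\frac1t\,\frac K{e^{r_O}+K-1}\,g^\top J^{-1}\nabla f(x^*)+O(\delta\|f\|/t),$$
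$$DF_Pf=f+\frac1t\,\frac M{e^{r_P}+M-1}\,g^\top J^{-1}\nabla f(x^*)+O(\delta\|f\|/t).$$
Since $g^\top J^{-1}\nabla f(x^*)=\sqrt{\lambda/\tau}\,\pi f$, the two leading corrections sum to $(\lambda/t)\Pi f$. The cross term in the composition is $O(t^{-2})$. ∎

Fix $\nu\in(\max\{\lambda,1/2\},1)$ and put $\eta=1-\nu\in(0,1/2)$. The next lemma is a discrete Levinson-type estimate (compare Benzaid and Lutz, 1987).

**Lemma 5 (Perturbed Linear Recursion).** *Suppose that, for $t\ge N\ge1$,*
$$z_{t+1}=\Big(I+\frac\lambda t\Pi+R_t\Big)z_t+e_t,\qquad\|R_t\|\le Bt^{-1-\eta},\qquad\|e_t\|\le B/t.$$

*(a) For some $c\in\mathbb R$ we have $t^{-\lambda}z_t\to c\psi$. The convergence is uniform given $B$, $N$ and a bound on $\|z_N\|$.*

*(b) If $e_t\equiv0$, then $|N^\lambda c-\pi z_N|\le B'N^{-\eta}\|z_N\|$, where $B'$ depends only on $B,\lambda,\eta$.*

*(c) If $e_t\equiv0$ and $c=0$, then $z_t$ is bounded and $\pi z_t\to0$.*

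*Proof.* Replace $\lambda/t$ by $(1+1/t)^\lambda-1$, absorbing the $O(t^{-2})$ difference into $R_t$. For $y_t=t^{-\lambda}z_t$ we then have
$$\|y_{t+1}\|\le(1+\|R_t\|)\|y_t\|+t^{-\lambda}\|e_t\|,\tag{6}$$
$$\pi y_{t+1}-\pi y_t=(t+1)^{-\lambda}\pi(R_tz_t+e_t),\tag{7}$$
$$(I-\Pi)(z_{t+1}-z_t)=(I-\Pi)(R_tz_t+e_t).\tag{8}$$

By (6), $y_t$ is bounded. The increments in (7) are therefore $O(t^{-1-\eta}+t^{-1-\lambda})$, which is summable. Those in (8) are $O(t^{\lambda-1-\eta}+t^{-1})$, with partial sums $o(t^\lambda)$. These bounds have the stated uniformity, which proves (a).

If $e_t\equiv0$, then (6) bounds $\|y_t\|$ by a multiple of $\|y_N\|$ that does not depend on $N$. Summing (7) proves (b).

For (c), suppose $\|z_t\|=O(t^\rho)$ with $0\le\rho\le\lambda$. Summing (7) from $t$ to infinity gives $\pi z_t=O(t^{\rho-\eta})$. Summing (8) gives $(I-\Pi)z_t=O(1+t^{\rho-\eta}\log t)$. So $\rho$ can be replaced by $\max\{\rho-\eta/2,0\}$. Starting from $\rho=\lambda$, finitely many steps reach $\rho=0$, and then $\pi z_t=O(t^{-\eta})$. ∎

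**Lemma 6 (Trapping).** *There are $\varepsilon\in(0,\varepsilon_1]$ and $t_1$ with the following property. If $N\ge t_1$, $1\le\omega\le\varepsilon N^\eta$, and a trajectory satisfies $\|w_N\|\le\omega N^\nu$, then $\|w_t\|\le\omega t^\nu$ for all $t\ge N$.*

*Proof.* Let $\nu'=(\lambda+\nu)/2$. Choose $\varepsilon$ and $t_1\ge t_0$ so that, for all $t\ge t_1$,
$$\lambda+C_1(\varepsilon+t^{-1/2})\le\nu',\qquad(1+\nu'/t)t^\nu+C_1/t\le(t+1)^\nu.$$
Suppose $t\ge N$ and $\|w_t\|\le\omega t^\nu$. Then $\|w_t\|\le\varepsilon t$, so Proposition 5 and the mean value inequality give
$$\|w_{t+1}\|\le(1+\nu'/t)\,\omega t^\nu+C_1/t\le\omega(t+1)^\nu.\qquad∎$$

*Proof of Theorem 2.* **Construction.** By Theorem 1, the distributions at both stages converge weakly to $\delta_{x^*}$. Lemma 4(a) gives $w_{t+1}-w_t\to0$, so $\|w_t\|=o(t)$. Lemma 6, with $N$ large and $\omega=\varepsilon N^\eta$, improves this to $O(t^\nu)$.

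By Proposition 5, the identity
$$w_{t+1}=\Big(\int_0^1DW_t(sw_t)\,ds\Big)w_t+W_t(0)$$
now has the form required by Lemma 5. We define $\Lambda(p_0)$ by the resulting limit
$$t^{-\lambda}w_t\to\Lambda(p_0)\,\psi\quad\text{in }\mathcal E.\tag{9}$$

**Part (i).** The run started from $p_1$ has remainder $w_{t+1}+\ell$ at time $t$, which has the same limit in (9). Likewise, a trajectory started at time $N$ from a distribution $p$ satisfies (9) with coefficient $\Lambda(p)$.

**Part (ii).** Apply Lemma 3 with $\delta=O(t^{\lambda-1}+t^{-1/2})$. Since $J^{-1}\nabla\psi(x^*)=v$, the mode satisfies
$$\bar x_t=x^*+\Lambda(p_0)t^{\lambda-1}v+o(t^{\lambda-1}).\tag{10}$$
The mean differs from the mode by $O(\delta t^{-1/2})$, which is both $o(t^{\lambda-1})$ and $o(t^{-1/2})$. Lemma 3(b) completes this part.

**Part (iii).** Let $\mathcal T_t=\{w:\|w\|\le t^\nu\}$. For all large $t$, Lemma 6 with $\omega=1$ and Proposition 5 give
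$$W_t(\mathcal T_t)\subset\mathcal T_{t+1},\qquad\sup_{w\in\mathcal T_t}\Big\|DW_t(w)-I-\frac\lambda t\Pi\Big\|\le2C_1t^{-1-\eta}.\tag{11}$$

Fix $u\in\mathcal E$. By (9), $F^N(u)-N\ell$ is interior to $\mathcal T_N$ for all large $N$. Fix such an $N$, large enough that (11) holds from $N$ onward and $B'N^{-\eta}<1$, where $B'$ corresponds to $B=2C_1$.

Since $F^N$ is $C^1$, there is a neighborhood of $u$ on which $F^N-N\ell$ stays in $\mathcal T_N$ and $DF^N$ is bounded. For $u'$ in this neighborhood and $\|f\|\le1$, the sequence $z_t=DF^t(u')f$ satisfies Lemma 5 with $e_t=0$, by (11). Lemma 5(a) shows that the $C^1$ functions $t^{-\lambda}\pi(F^t-t\ell)$ and their derivatives converge uniformly there. Thus $\Lambda$ is $C^1$.

By Lemma 4(c), some $f$ satisfies $DF^N(u)f=\psi$. Lemma 5(b) gives $|N^\lambda D\Lambda(u)f-1|<1$, so $D\Lambda(u)\ne0$. ∎

### A.3 Memory Threshold

Unequal values of $\Lambda$ are handled by the Gaussian approximation. Equal values require the following finer comparison.

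**Lemma 7 (Differences of Trajectories).** *For two trajectories, $z_t=w_t-w'_t$ satisfies the recursion of Lemma 5 with $e_t=0$ and $B=2C_1$, from any sufficiently large time $N$ at which both lie in $\mathcal T_N$. Such times exist, and $c$ is the difference of their values of $\Lambda$.*

*Proof.* Write $z_{t+1}=\big(\int_0^1DW_t(w'_t+sz_t)\,ds\big)z_t$, and use (11) and the convexity of $\mathcal T_t$. The remaining claims follow from (9). ∎

*Proof of Theorem 3.* Suppose $\Delta=0$. By Lemmas 7 and 5(c), $z_t=w_t-w'_t$ is bounded in $\mathcal E$. Join $p'_t$ to $p_t$ by the path $\mu^s=\mu_{t\ell+w'_t+sz_t}$, whose derivative is $(z_t-\mathbb E_{\mu^s}z_t)\mu^s$. Cauchy–Schwarz and Lemma 3(c) give
$$d_t\le\frac12\int_0^1\sqrt{\operatorname{Var}_{\mu^s}(z_t)}\,ds=O(t^{-1/2}).$$

Now suppose $\Delta\ne0$. Gaussians with common covariance $\Sigma$ and means $a,a'$ are at total variation distance $2\Phi(\tfrac12|\Sigma^{-1/2}(a-a')|)-1$. By (10), Lemma 3(b) and $v^\top Jv=1$,
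$$d_t=2\Phi\Big(\tfrac12\big(|\Delta|+o(1)\big)t^{\lambda-1/2}\Big)-1+O(t^{\lambda-1}+t^{-1/2}).\tag{12}$$
The error term is both $o(1)$ and $o(t^{\lambda-1/2})$. Since $\lambda-1/2$ has the sign of $\chi-1$, the three conclusions follow. ∎

### A.4 Order of Moves

Strict positivity of the first-mover advantage comes from a monotonicity property of likelihood ratios.

**Lemma 8 (Amplification of Monotone Ratios).** *Suppose $n=1$ and both rewards are monotone. If $u-u'$ is nondecreasing, then so is $F(u)-F(u')-(u-u')$.*

*Proof.* It suffices to prove this for each stage. Integrating Lemma 4(b) along the segment from $u'$ to $u$ reduces the claim to showing that $Q_\mu$ preserves nondecreasing functions.

Write $r$ and $K$ for the reward and pool size of the stage. By (4), a step of $Q_\mu$ from $x$ can be sampled in two parts:

1. Draw $\xi>0$ with density proportional to $e^{-\xi e^{r(x)}}L(\xi)^{K-1}$.
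2. Draw $y$ with law proportional to $e^{-\xi e^{r(y)}}\mu(dy)$.

Both families have monotone likelihood ratios. If $r$ is nondecreasing, each is stochastically nonincreasing in its parameter. If $r$ is nonincreasing, each is stochastically nondecreasing. In either case, $y$ is stochastically nondecreasing in $x$. ∎

*Proof of Theorem 4.* **Part (i).** The extra move changes the trajectory at time $N$ by $z_N=\log H^{p_N}_{K,r_O}$. By Lemma 4(a), this tends to $\phi_K\circ r_O$ in $\mathcal E$ as $N\to\infty$. Hence $\|z_N\|$ is bounded and $\pi z_N\to g\cdot v=\sqrt{\lambda/\tau}$.

Since $\|w_N\|=O(N^\lambda)$, both trajectories lie in $\mathcal T_N$ for large $N$. Lemmas 7 and 5(b) give
$$N^\lambda\Delta_N=\pi z_N+O(N^{-\eta})\to\sqrt{\lambda/\tau}.$$
Formula (12) uses only the expansion (9), so it applies to this pair.

**Part (ii).** Let $p'_t$ follow (1) from $p'_0=T_Pp_0$, and put $z_t=\log(p_t/p'_t)$. Here $g>0$ and $v>0$. By Lemma 1, the function $z_0=-\log H^{p_0}_{M,r_P}$ is nondecreasing and has positive derivative at $x^*$.

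Lemma 8 and induction show that $z_t-z_0$ is nondecreasing. Thus $\pi z_t\ge\pi z_0>0$ for all $t$, and $\Delta\ge0$ by (9). If $\Delta=0$, Lemmas 7 and 5(c) would give $\pi z_t\to0$. Hence $\Delta>0$.

Finally, $p'_t=T_Pq_t$, so the log-densities of $p'_t$ and $q_t$ differ by a bounded sequence in $\mathcal E$. Therefore $q_t$ satisfies (9) with coefficient $\Lambda(T_Pp_0)$. Formula (12) then holds for $(p_t,q_t)$, and their means differ by $(\Delta+o(1))t^{\lambda-1}v$.

Under both distributions,
$$\mathbb E|X-x^*|^2=O(t^{-1}+t^{2\lambda-2})=o(t^{\lambda-1}).$$
Expanding $r_O$ about $x^*$, where its derivative is $g/\alpha$, gives
$$\mathbb E_{p_t}r_O-\mathbb E_{q_t}r_O=\big(\alpha^{-1}\sqrt{\lambda/\tau}\,\Delta+o(1)\big)\,t^{\lambda-1}.$$
Since $\lambda-1=-1/(1+\chi)$, this is the stated formula. ∎
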